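# The Price of Unknown States in Large Crowds: A Tight 1/16 Bound for Forecast Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Peng and Tang study experts whose signals are independent given a binary latent state, whose two values are unknown numbers in $[0,1]$. For two experts with known marginal forecast distributions, they place the minimax regret between $0.0225$ and $0.0228$. We determine how far this guarantee extends to more experts.

For crowds in which no single report carries a noticeable share of the information, the minimax regret tends to exactly $1/16$. A closed-form rule that uses only the prior mean attains this limit, and the same rule has regret at most $1/8$ for every crowd of every size. An example with rare, confident reports shows that no rule can guarantee $1/16$ for all crowds. We also find the limiting minimax regret for every fixed marginal distribution, and show that log-odds pooling degrades to the trivial regret $1/4$ however it is tuned. All proofs are analytic.

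## 1 Introduction

A flood-warning office may poll hundreds of forecasters, each reading noisy indicators of the same river basin. With enough reports, the office can tell whether the basin is in its dangerous regime. It still has to announce the probability of a flood, and that regime might carry a risk of 55% or of 100%.

Chen, Peng and Tang (2026), henceforth CPT, model this difficulty by making the state an unknown latent probability. In their Section 5, the aggregator knows each expert's marginal forecast distribution. If the states were known to be $0$ and $1$, this would give zero regret. With unknown states, CPT show that it leaves a regret of about $0.0225$ for two experts, almost as much as when the marginals are unknown.

With many experts and no knowledge of the prior, the regret tends to the trivial value $1/4$ (Arieli, Babichenko and Smorodinsky, 2018). We ask where the regret with known marginals ends up between $0.0225$ and $1/4$.

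### 1.1 Our Contributions

Let $\mathcal R(\varepsilon)$ be the supremum of the minimax regret with known marginals, over crowds of all sizes whose Lyapunov ratio is at most $\varepsilon$. This ratio, defined in Section 2, is the usual measure from the central limit theorem of how much individual terms matter. It tends to zero, for example, when more and more experts share a fixed marginal distribution. Taking $\varepsilon=\infty$ imposes no restriction.

**Main result** (Theorems 3.2 and 3.7).
$$\frac1{16}<\mathcal R(\varepsilon)\le\frac18\quad\text{for every }\varepsilon\in(0,\infty],\qquad\text{and}\qquad\lim_{\varepsilon\to0}\mathcal R(\varepsilon)=\frac1{16}.$$

In a large crowd, then, unknown states cost almost three times what they cost with two experts. Knowing the prior mean, which barely helps with two experts, removes at least half of the trivial regret. Both upper bounds come from one rule, which never moves more than $1/4$ away from the prior mean.

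We prove two further results:

- The extension of CPT's log-odds family to $n$ experts has worst-case regret at least $1/4-o(1)$ (Proposition 3.8).
- The minimax regret of each individual crowd is given by an explicit equation, up to an error that is exponentially small in the crowd's total forecast variance (Theorem 4.1).

| Setting | Two experts | Arbitrarily many experts |
|---|---|---|
| States $\{0,1\}$, known marginals | $0$ | $0$ |
| Unknown states, reports only | $[0.023379,\ 0.025512]$ (CPT) | $1/4$ (Arieli et al.) |
| Unknown states, known marginals | $[0.022542,\ 0.022763]$ (CPT) | **$1/16$ as $\varepsilon\to0$; in $(1/16,1/8]$ without restriction** |

*Table 1: Minimax regret under conditional independence. CPT's upper bounds are numerical.*

We do not narrow the two-expert intervals, and the exact value of $\mathcal R(\infty)$ remains open.

### 1.2 Related Work

The closest work is CPT. We use their model, and their idea of hiding different state spaces behind the same marginals. The regret criterion is due to Arieli et al. (2018), whose Theorem 4 gives the limit $1/4$ above. Guo et al. (2025) and Kong, Wang and Wang (2024) study two experts with states $\{0,1\}$. Known marginals with unrestricted correlation are treated by De Oliveira, Ishii and Lin (2021) and Levy and Razin (2022). Guo, Li and Mu (2026) assume only that the forecasts are calibrated.

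Prelec, Seung and McCoy (2017) and Chen, Mueller-Frank and Pai (2021) use higher-order beliefs to identify the state from a large crowd. In our setting, identifying which state occurred is easy, and the difficulty is to learn its value. Dietrich and List (2004) observed that jurors who are independent given shared evidence can reveal no more than that evidence.

Our proofs use two familiar devices: Gaussian limits of likelihood ratios, in the manner of Le Cam, and the comparison of an excess loss with the excess exponential loss (Zhang, 2004).

## 2 Preliminary

**Information structure.** A state $\theta\in\{\theta_1,\theta_2\}\subset[0,1]$ has prior mean $\mu$, and we write $\bar\mu=1-\mu$. Given $\theta$, the outcome $\omega\sim\mathrm{Bern}(\theta)$ and the signals $s_1,\dots,s_n$ are independent. Expert $i$ reports $x_i=\mathbb E[\theta\mid s_i]$, whose marginal distribution is $F_i$. We call $F=(F_1,\dots,F_n)$ the *crowd*. Set
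$$u_i=x_i-\mu,\qquad v=\sum_i\mathbb E u_i^2,\qquad \Lambda=v^{-3/2}\sum_i\mathbb E|u_i|^3 .$$
We exclude the trivial case $v=0$. The quantity $\Lambda$ is the *Lyapunov ratio*. Note that $\Lambda\le v^{-1/2}$.

**Aggregation and loss.** The benchmark is $f^{\rm Bayes}=\mathbb E[\theta\mid s_1,\dots,s_n]$. The regret of a rule $f:[0,1]^n\to[0,1]$ is its excess squared loss in predicting $\omega$. By orthogonality of conditional expectation,
$$\mathrm{Reg}(f)=\mathbb E(f-f^{\rm Bayes})^2=\mathbb E(f-\theta)^2-\mathbb E(f^{\rm Bayes}-\theta)^2.$$
Let $R(F)=\inf_f\sup\mathrm{Reg}(f)$, where the supremum is over all structures with marginals $F$. Then $\mathcal R(\varepsilon)=\sup\{R(F):\Lambda\le\varepsilon\}$.

**The adversary's two parameters.** Put
$$a=\mu-\theta_1,\qquad b=\theta_2-\mu,\qquad\Delta=a+b,\qquad h=ab/\Delta .$$
Let $[\mu-\underline a,\mu+\underline b]$ be the smallest interval containing the supports of all the $F_i$. Let $\mathbb E_0$ denote expectation under $F_1\times\dots\times F_n$, and let $\mathbb E_+$ and $\mathbb E_-$ denote expectation given the high and the low state. Finally, set $L(c)=\prod_i(1+cu_i)$.

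**Lemma 2.1.** *The pairs $(a,b)$ compatible with $F$ are exactly those in $[\underline a,\mu]\times[\underline b,\bar\mu]$. The high state has probability $a/\Delta$. Relative to $F_1\times\dots\times F_n$, the reports have density $X=L(1/a)$ in the high state and $Y=L(-1/b)$ in the low state. Given all the signals, the high state has probability $aX/(aX+bY)$.*

*Proof.* Reports lie between the two states, so the ranges are necessary. The prior mean fixes the probability $a/\Delta$, and expert $i$'s posterior on the high state is $(a+u_i)/\Delta$. By Bayes' rule, his signal has density $1+u_i/a$ in the high state and $1-u_i/b$ in the low state, relative to its marginal. Conditional independence gives the remaining formulas. Conversely, for any pair in the stated ranges these are probability densities, and they define a structure in which each signal equals its report. ∎

The reports in the high state therefore depend only on the value of the *low* state, and vice versa. This is why even an infinite crowd leaves positive regret.

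We measure the distance from the state space $\{0,1\}$ by
$$y_a=\bar\mu\,\frac{\mu-a}{a},\qquad y_b=\mu\,\frac{\bar\mu-b}{b}.$$
These satisfy
$$1+y_a+y_b=\frac{\mu\bar\mu}h,\qquad 1-\Delta=(\mu-a)+(\bar\mu-b)\ge ay_a+by_b. \tag{1}$$

## 3 An Aggregation Strategy for Crowds of Any Size

### 3.1 An Anchored Log-Odds Aggregation Function

Let $\sigma(g)=1/(1+e^{-g})$.

**Definition 3.1.** Set
$$S=\sum_i(\operatorname{logit}x_i-\operatorname{logit}\mu)=\ln\frac{L(1/\mu)}{L(-1/\bar\mu)},\qquad q=\sigma(S).$$
The *anchored log-odds rule* $f^\star$ outputs $\mu+\frac12\left(q-\frac12\right)$, truncated to $[0,1]$.

We allow $S=\pm\infty$. Profiles containing both $0$ and $1$ have probability zero.

**Why the rule moves by at most $1/4$.** Suppose $\mu=1/2$ and a huge crowd of weak experts points to the high state. That state may lie anywhere between $1/2$ and $1$, so the safest forecast is $3/4$, at a cost of $1/16$. The work lies in showing that crowds which only partly reveal the state are asymptotically no worse.

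### 3.2 Establishing the Regret Bounds

**Upper bound analysis.**

**Theorem 3.2.**

1. *Along any sequence of structures with $\Lambda\to0$, we have $\limsup\mathrm{Reg}(f^\star)\le1/16$.*
2. *For every $n$ and every structure, $\mathrm{Reg}(f^\star)\le1/8$.*

We first bound the regret by $1/16$ plus a remainder. We then show that the remainder is nonpositive for Gaussian evidence, which gives part 1. An inequality for products of independent variables gives part 2.

**Lemma 3.3.** *We have $\mathrm{Reg}(f^\star)\le\frac1{16}+hD$, where*
$$D=\mathbb E_+\Big[(1-q)\Big(1-\frac q{4b}\Big)\Big]+\mathbb E_-\Big[q\Big(1-\frac{1-q}{4a}\Big)\Big]-\Delta z-(1-\Delta),\qquad z=\mathbb E_+\frac{\Delta Y}{aX+bY}.$$

*Proof.* Truncation cannot increase regret. With $g=(2q-1)/4$, the untruncated rule has regret $\mathbb Eg^2-2\mathbb E[g(\theta-\mu)]+\operatorname{Var}f^{\rm Bayes}$. Since $g^2=\frac1{16}-\frac14q(1-q)$, Lemma 2.1 gives
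$$
\begin{aligned}
\mathbb Eg^2&=\tfrac1{16}-\tfrac h{4b}\mathbb E_+[q(1-q)]-\tfrac h{4a}\mathbb E_-[q(1-q)],\\
2\mathbb E[g(\theta-\mu)]&=h\big(1-\mathbb E_+[1-q]-\mathbb E_-q\big),\\
\operatorname{Var}f^{\rm Bayes}&=\operatorname{Var}\theta-\mathbb E\operatorname{Var}(\theta\mid x)=h\Delta(1-z).
\end{aligned}
$$
Combining these proves the claim. ∎

**Lemma 3.4.** *Both $\mathbb E_+e^{-S/2}$ and $\mathbb E_-e^{S/2}$ are at most $e^{-2v}$.*

This Bhattacharyya bound is proved in Appendix A. We also use the following inequality, valid for $\zeta\in[0,1]$ and $\kappa\in(0,1]$:
$$\zeta^\kappa-\zeta=\int_\kappa^1\zeta^r\ln\frac1\zeta\,dr\le\int_\kappa^1\frac{dr}{er}=\frac1e\ln\frac1\kappa. \tag{2}$$

**Lemma 3.5 (Gaussian evidence).** *Let $t\ge0$ and $T=t(1+y_a+y_b)^2$. Evaluate $D$ with*

- *$S\sim\mathcal N(t(\frac12+y_a),t)$ and $\ln(X/Y)\sim\mathcal N(T/2,T)$ in the high state;*
- *$-S\sim\mathcal N(t(\frac12+y_b),t)$ in the low state.*

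*Then $D\le0$.*

*Proof.* By continuity, assume $t>0$. For $G\sim\mathcal N(\beta,t)$, write $m(\beta,t)=2\,\mathbb E\sigma(-G)$, and let $M(t)=m(t/2,t)$. We need four facts.

*(a) For $\beta\ge0$, the function $m$ decreases in $\beta$ and increases in $t$.* We have $1-m=\Pr[|W+\sqrt t\,\xi|\le\beta]$, where $W$ is standard logistic and $\xi$ is an independent standard normal. The density of $W$ is symmetric and unimodal, so the claim follows by conditioning on $\xi$.

*(b) If $\beta\ge t/2$, then $\mathbb E[\sigma(G)\sigma(-G)]\ge\frac12\mathbb E\sigma(-G)$.* The difference is $\frac12\mathbb E[\sigma(-G)\tanh(G/2)]$. Pair each $g>0$ with $-g$. The ratio of their densities is $e^{2\beta g/t}\ge e^g=\sigma(g)/\sigma(-g)$, so each pair contributes a nonnegative amount.

*(c) For $\kappa\in[0,1]$, we have $M(\kappa T)\le M(T)^\kappa$.* A change of measure gives $M(t)=e^{-t/8}\,\mathbb E\operatorname{sech}(\sqrt t\,\xi/2)$. The characteristic function of the probability density $\operatorname{sech}(\pi r)$ is $\operatorname{sech}(\cdot/2)$. Hence
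$$M(t)=\int_{\mathbb R} e^{-t(1/8+r^2/2)}\operatorname{sech}(\pi r)\,dr,$$
and Jensen's inequality applies.

*(d) We have $z\ge M(T)$.* Let $\varphi_\pm$ be the densities of $\mathcal N(\pm T/2,T)$. The function $w\mapsto\int\varphi_+\varphi_-/(w\varphi_++(1-w)\varphi_-)$ is convex and symmetric about $1/2$. It equals $z$ at $a/\Delta$ and $M(T)$ at $1/2$.

Now put $\zeta=M(T)$, $m_+=m(t(\frac12+y_a),t)$ and $m_-=m(t(\frac12+y_b),t)$. For $r\in(0,1]$, let $c_r=\frac12-\frac1{16r}$, and note that $c_r\le\min\{r,\frac7{16}\}$. By (b), (d) and (1), it suffices to prove
$$c_bm_++c_am_-\le(a+b)\zeta+ay_a+by_b. \tag{3}$$

Facts (a) and (c) give $m_+\le M(t(1+2y_a))\le\zeta^\kappa$, where $\kappa=(1+2y_a)/(1+y_a+y_b)^2$. Moreover,
$$\ln\frac1\kappa\le2\ln(1+y_b)+\ln\frac{(1+y_a)^2}{1+2y_a}\le2y_b+0.35\,y_a,$$
because the last logarithm has derivative $2y/(1+3y+2y^2)\le2/(3+2\sqrt2)$. By (2) and symmetry,
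$$m_+\le\zeta+0.13\,y_a+0.74\,y_b,\qquad m_-\le\zeta+0.74\,y_a+0.13\,y_b. \tag{4}$$

Suppose first that $c_a,c_b\ge0$, and substitute (4) into the left side of (3). The coefficient of $\zeta$ is at most $a+b$. The coefficient of $y_a$ is
$$0.13\,c_b+0.74\,c_a\le0.427-\frac{0.04625}a\le a,$$
since $2\sqrt{0.04625}>0.43$. Likewise, the coefficient of $y_b$ is at most $b$.

Otherwise, assume by symmetry that $c_a<0$.

- If $y_a\le y_b$, the left side of (3) is at most $bm_+\le b(\zeta+y_b)$.
- If $y_a>y_b$, then $m_+\le m_-$, so the left side is at most $Cm_+$ with $C=c_a+c_b$. If $C\le0$ we are done. If $C>0$, then $a>1/16>0.13\,C$ and $C\le b$, so (4) gives (3). ∎

*Proof of Theorem 3.2, part 1.* It suffices to consider subsequences along which $\mu,a,b$ converge and $v$ converges in $[0,\infty]$. Since $\sigma(-g)\le\frac12e^{-g/2}$, Lemma 3.4 gives
$$D\le\mathbb E_+[1-q]+\mathbb E_-q\le e^{-2v}.$$
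As $h\le\min\{a,b\}$, this settles the cases $v\to\infty$ and $\min\{a,b\}\to0$.

In the remaining case, $a,b,\mu,\bar\mu$ stay away from zero and $\sum_i\mathbb E_0|u_i|^3=\Lambda v^{3/2}\to0$. The densities $1+u_i/a$ are bounded, so also $\sum_i\mathbb E_+|u_i|^3\to0$. Using $|u_i|\le1$, we get
$$\sum_i\mathbb E_+u_i=\frac va,\quad\sum_i\mathbb E_+u_i^2=v+o(1),\quad\sum_i(\mathbb E_+u_i)^2\to0,\quad\operatorname{Var}_+\sum_iu_i^2\to0 .$$
By Lyapunov's central limit theorem, $U=\sum_iu_i$ is asymptotically $\mathcal N(v/a,v)$ in the high state, possibly with zero variance. Symmetrically, it is asymptotically $\mathcal N(-v/b,v)$ in the low state.

In either state, Taylor's theorem gives $\ln L(c)=cU-c^2v/2+o(1)$ in probability, for bounded $c$. Hence $S$ and $\ln(X/Y)$ converge to the laws in Lemma 3.5, with $t=v/(\mu\bar\mu)^2$ and $T=v/h^2$. The integrands in $D$ are uniformly bounded and continuous in these variables and in $(a,b)$. Therefore $\limsup D\le0$. ∎

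For part 2 we use the next lemma, also proved in Appendix A. Its bounds do not depend on $n$.

**Lemma 3.6.** *Let $\rho_1,\dots,\rho_n\ge0$ be random variables with $\mathbb E\rho_i\le1$. Let $H=\prod_i\mathbb E\sqrt{\rho_i}$ and $s\in[0,1)$. Then*
$$\prod_i\mathbb E\sqrt{(1-s^2)\rho_i+s^2}\le H+1.21\,s,\qquad \prod_i\mathbb E\sqrt{\frac{\rho_i}{1-s^2+s^2\rho_i}}\le H+\frac1e\ln\frac1{1-s^2}.$$

*Proof of Theorem 3.2, part 2.* By the AM–GM inequality and $\Delta^2\ge4ab$,
$$q(1-q)\frac{aX+bY}{4ab}+\frac{\Delta^2XY}{aX+bY}\ge2\sqrt{q(1-q)XY}.$$
Let $H=\mathbb E_0\sqrt{XY}$. Then
$$D+1-\Delta\le\mathbb E_0\Big(\sqrt{(1-q)X}-\sqrt{qY}\Big)^2\le\tfrac12\big(\mathbb E_+e^{-S/2}+\mathbb E_-e^{S/2}\big)-H. \tag{5}$$
The second step factors $\sqrt{q(1-q)}\le\frac12$ out of the square. Profiles with $S=\pm\infty$ contribute zero to both of its sides.

Write $X_i=1+u_i/a$, $Y_i=1-u_i/b$, $X_i'=1+u_i/\mu$ and $Y_i'=1-u_i/\bar\mu$, so that $e^{-S}=\prod_iY_i'/X_i'$. Set
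$$s_a^2=\frac{y_a}{1+y_a},\qquad s_b^2=\frac{y_b}{1+y_b},\qquad\gamma=\frac{y_b}{1+y_a+y_b}\le s_b^2.$$
Comparing coefficients of $u_i$ gives
$$Y_i'=(1-\gamma)Y_i+\gamma X_i,\qquad X_i'=(1-s_a^2)X_i+s_a^2Y_i'.$$
In the high state, $\mathbb E_+[Y_i/X_i]\le1$ and $\prod_i\mathbb E_+\sqrt{Y_i/X_i}=H$. Apply the first bound of Lemma 3.6 to $Y_i/X_i$, and then the second to $Y_i'/X_i$. This yields
$$\mathbb E_+e^{-S/2}\le H+1.21\,s_b+\tfrac1e\ln(1+y_a).$$
The symmetric bound holds for $\mathbb E_-e^{S/2}$.

When $s^2=y/(1+y)$, we have $\ln(1+y)\le y/\sqrt{1+y}=s\sqrt y$. By Cauchy–Schwarz,
$$1.21\,s+\tfrac1e\ln(1+y)\le\big(1.21\sqrt{1-s^2}+s/e\big)\sqrt y\le1.28\sqrt y .$$
So (5) and (1) imply
$$D\le\big[0.64\sqrt{y_a}-(\mu-a)\big]+\big[0.64\sqrt{y_b}-(\bar\mu-b)\big].$$

We claim that the first bracket is at most $1/(16a)$. This is clear if $a=\mu$. Otherwise, let $w=\sqrt{a(\mu-a)}\le\mu/2$. After division by $\sqrt{(\mu-a)/a}$, the claim reads $0.64\sqrt{\bar\mu}\le w+1/(16w)$. It holds because $\sqrt{\bar\mu}\le1-w$ and
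$$1.64\,w+\frac1{16w}\ge\frac{\sqrt{1.64}}2>0.64 .$$
Symmetrically, the second bracket is at most $1/(16b)$. Hence $D\le1/(16h)$, and Lemma 3.3 finishes the proof. ∎

**Lower bound analysis.** We let the adversary randomize among structures with the same marginals. Suppose a report profile arises with joint probability $p_j$ from structure $j$, whose Bayesian forecast there is $B_j$. Every rule then loses at least $\min_f\sum_jp_j(f-B_j)^2$ on that profile. For two structures, this minimum is
$$\frac{p_1p_2}{p_1+p_2}(B_1-B_2)^2. \tag{6}$$

**Theorem 3.7.** *For every $\varepsilon>0$ there is a $c>0$ with the following property. For all large $n$, some crowd of $n$ identical experts with two possible reports has $\Lambda\le\varepsilon$ and $R(F)\ge1/16+c$.*

In the construction, each expert occasionally raises an *alarm*, meaning a report close to $0$. Silence alone forces a regret of almost $1/16$. The excess comes from doubt about whether a lone alarm rules out the high state.

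*Proof.* Fix a large $N$, and set
$$\delta=e^{-N},\qquad\tau=Ne^{-N},\qquad d=\frac14-\delta,\qquad\nu=\frac{3N}{4(1-\delta)}.$$
Each expert reports $\delta$ with marginal probability $\nu/n$. Otherwise he reports $\frac14+\eta$, where $\eta=d\nu/(n-\nu)$. Then $\mu=1/4$, and $\Lambda\to\nu^{-1/2}$ as $n\to\infty$.

By Lemma 2.1, the alarm probability is $(1-d/a)\nu/n$ in the high state and $(1+d/b)\nu/n$ in the low state. The adversary mixes the three structures in Table 2, where $K$ is the number of alarms.

| Structure | Weight | States | $\Pr[\text{high}]$ | $\mathbb E_+K$ | $\mathbb E_-K$ |
|---|---|---|---|---|---|
| A | $1/3$ | $\{\delta,\frac14+\eta\}$ | $1-\nu/n$ | $0$ | $n$ |
| B | $1/2$ | $\{\delta,1\}$ | $d/(1-\delta)$ | $0$ | $N$ |
| C | $1/6$ | $\{0,1\}$ | $1/4$ | $3\tau/(1-\delta)$ | $N$ |

*Table 2: The adversary's mixed strategy.*

Within each structure, all profiles with the same $K$ have the same probability and the same Bayesian forecast. We may therefore group profiles by $K$.

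Let $n\to\infty$, so that in B and C the count $K$ becomes Poisson in each state. We expand the resulting limits for large $N$, using $\delta=o(\tau)$.

*No alarm.* Up to errors $o(\tau)$, the event $K=0$ has probabilities $1$, $\frac14$ and $\frac14-\frac34\tau$ under A, B and C. To the same accuracy, the Bayesian forecasts are $\frac14$, $1$ and $1$. After weighting, there is mass $\frac13$ at forecast $\frac14$ and mass $p=\frac16-\frac\tau8$ at forecast $1$. By (6), the contribution is at least
$$\frac9{16}\cdot\frac{p/3}{p+1/3}+o(\tau)=\frac1{16}-\frac\tau{32}+o(\tau).$$

*One alarm.* Under B, the event $K=1$ has probability $\frac34\tau+o(\tau)$, and the Bayesian forecast is $\delta$. Under C, each state contributes probability $\frac34\tau+o(\tau)$, so the forecast is $\frac12+o(1)$. The weighted masses are asymptotic to $\frac38\tau$ and $\frac14\tau$. By (6), the contribution is at least $\frac3{80}\tau+o(\tau)$.

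Adding the two contributions,
$$\liminf_{n\to\infty}R(F)\ge\frac1{16}+\frac\tau{160}+o(\tau).$$
Choose $N$ so large that the right side exceeds $1/16$ and $\nu^{-1/2}<\varepsilon$. ∎

### 3.3 Comparison with Log-Odds Pooling

For $n$ experts, CPT's generalized log-odds family takes the form
$$f_{\alpha,\gamma}=\sigma\Big(\alpha\sum_i\operatorname{logit}x_i-\gamma\operatorname{logit}\mu\Big).$$

**Proposition 3.8.** *There are crowds of $n$ identical experts on which every $f_{\alpha,\gamma}$ has worst-case regret at least $1/4-o(1)$, even if $\alpha$ and $\gamma$ depend on the crowd.*

*Proof.* Let each report be $\frac12\pm\eta$ with equal probability, where $\eta=n^{-1/4}$. Then $\mu=1/2$, so $\gamma$ is irrelevant.

If $|\alpha|\le n^{-5/8}$, take the states $\{0,1\}$. The sum of logits has conditional mean $O(\sqrt n)$ and conditional variance $O(\sqrt n)$, so $f_{\alpha,\gamma}\to1/2$ in probability. Since $v=\sqrt n$, Lemma 3.4 shows that the benchmark learns the state.

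If $|\alpha|>n^{-5/8}$, take the states $\{\frac12-\eta,\frac12+\eta\}$. All experts agree, and the sum of logits has magnitude at least $4n^{3/4}$. The rule's output is within $o(1)$ of $0$ or $1$, while the benchmark tends to $1/2$. ∎

## 4 The Minimax Regret for Given Marginal Distributions

For an informative crowd, the minimax regret is essentially determined by the prior mean and the two most extreme possible reports. For $0<l\le k$ and $V\ge0$, define
$$\Phi_V(l,k)=\begin{cases}l+k-2\sqrt{V+lk}&\text{if }V\le k(k-l),\\-V/k&\text{otherwise.}\end{cases}$$
As a function of $V$, this is continuous, strictly decreasing, nonnegative at $0$, and unbounded below.

**Theorem 4.1.** *Let $V\geq0$ be the unique solution of $\Phi_V(\underline a,\mu)+\Phi_V(\underline b,\bar\mu)=0$. Then $|R(F)-V|\le e^{-2v}$.*

In particular, $R(F)\to V$ when a growing number of experts share a fixed marginal. For reports $\frac12\pm\eta$ with mean $\frac12$, the limit is $(1-2\eta)^2/16$. As $\underline a,\underline b\to0$, the limit approaches $1/16$ for $\mu\in[\frac14,\frac34]$ and $\mu(1-\sqrt\mu)^2$ for $\mu\le\frac14$.

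*Proof.* Let $\phi(b,r)=((b-r)^2-V)/b$. Announcing $\mu+r_+$ in the high state and $\mu-r_-$ in the low state estimates $\theta$ with mean squared error
$$\frac{a(b-r_+)^2+b(a-r_-)^2}{\Delta}=V+h\big[\phi(b,r_+)+\phi(a,r_-)\big]. \tag{7}$$

Consider the game in which a minimizer picks $r\in\mathbb R$, a maximizer picks $b\in[l,k]$, and the payoff is $\phi(b,r)$. Its value is $\Phi_V(l,k)$:

- If $V\le k(k-l)$, take $r^*=\sqrt{V+lk}\in[l,k]$. Then $\phi(b,r^*)=b+lk/b-2r^*\le\Phi_V(l,k)$, with equality at $l$ and $k$. Against the distribution on $\{l,k\}$ with $\mathbb E[1/b]=1/r^*$, the best reply is $r^*$.
- Otherwise, take $r^*=k$. Then $\phi(b,k)\le-V/k$, because $k(k-b)\le V$. Against $b=k$, the best reply is $k$.

*Upper bound.* Let $r_+$ and $r_-$ be these optimal choices for the intervals $[\underline b,\bar\mu]$ and $[\underline a,\mu]$. Announce $\mu+r_+$ if $S>0$, and $\mu-r_-$ otherwise. By Lemma 3.4, the sign of $S$ misidentifies the state with probability at most $e^{-2v}$. By (7),
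$$\mathrm{Reg}(f)\le\mathbb E(f-\theta)^2\le V+e^{-2v}.$$

*Lower bound.* Fix any rule $f$. By Lemma 2.1, $r_+=\mathbb E_+f-\mu$ depends only on $a$, and $r_-=\mu-\mathbb E_-f$ depends only on $b$. Draw $a$ and $b$ independently from the maximizer's optimal distributions.

The bracket in (7) then has expectation at least $\Phi_V(\underline b,\bar\mu)+\Phi_V(\underline a,\mu)=0$, so it is nonnegative for some pair $(a,b)$. For that pair, Jensen's inequality gives $\mathbb E(f-\theta)^2\ge V$. The benchmark does at least as well as guessing $\theta$ from the sign of $S$, so $\mathbb E(f^{\rm Bayes}-\theta)^2\le e^{-2v}$. Hence $\mathrm{Reg}(f)\ge V-e^{-2v}$. ∎

## References

- I. Arieli, Y. Babichenko and R. Smorodinsky (2018). Robust forecast aggregation. *PNAS*; arXiv:1710.02838.
- Y.-C. Chen, M. Mueller-Frank and M. Pai (2021). The wisdom of the crowd and higher-order beliefs. arXiv:2102.02666.
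- Z. Chen, C. Peng and W. Tang (2026). Prior-agnostic robust forecast aggregation. arXiv:2604.24517.
- H. De Oliveira, Y. Ishii and X. Lin (2021). Robust merging of information. *EC*.
- F. Dietrich and C. List (2004). A model of jury decisions where all jurors have the same evidence. *Synthese*.
- X. Guo, Y. Li and Y. Mu (2026). Robust aggregation of calibrated forecasts. arXiv:2606.31020.
- Y. Guo, J. Hartline, Z. Huang, Y. Kong, A. Shah and F.-Y. Yu (2025). Algorithmic robust forecast aggregation. *EC*; arXiv:2401.17743.
- Y. Kong, S. Wang and Y. Wang (2024). The surprising benefits of base rate neglect in robust aggregation. arXiv:2406.13490.
- G. Levy and R. Razin (2022). Combining forecasts in the presence of ambiguity over correlation structures. *Journal of Economic Theory*.
- D. Prelec, H. S. Seung and J. McCoy (2017). A solution to the single-question crowd wisdom problem. *Nature*.
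- T. Zhang (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*.

## A Missing Proofs in Section 3

*Proof of Lemma 3.4.* Let $X_i'=1+u_i/\mu$ and $Y_i'=1-u_i/\bar\mu$. We first show that
$$\mathbb E_+\sqrt{Y_i'/X_i'}\le\mathbb E_0\sqrt{X_i'Y_i'}.$$
This is an equality if $a=\mu$. If $a<\mu$, then $\sqrt{Y_i'/X_i'}$ is a bounded decreasing function of the centered variable $u_i$, so $\mathbb E_0\big[u_i\sqrt{Y_i'/X_i'}\big]\le0$. Replacing the density $1+u_i/a$ by $1+u_i/\mu$ can therefore only increase the expectation.

Next, $X_i'-Y_i'=u_i/(\mu\bar\mu)$. Since $\mu X_i'+\bar\mu Y_i'=1$, Cauchy–Schwarz gives $(\sqrt{X_i'}+\sqrt{Y_i'})^2\le1/(\mu\bar\mu)$. Thus
$$1-\mathbb E_0\sqrt{X_i'Y_i'}=\tfrac12\mathbb E_0\big(\sqrt{X_i'}-\sqrt{Y_i'}\big)^2\ge\frac{\mathbb E_0u_i^2}{2\mu\bar\mu}\ge2\,\mathbb E_0u_i^2 .$$
Multiplying over $i$ proves the first bound. The second is symmetric. ∎

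*Proof of Lemma 3.6.* For the second bound, weighted AM–GM gives $1-s^2+s^2\rho\ge\rho^{s^2}$. By Jensen's inequality, the product is at most $H^{1-s^2}$. Now apply (2).

For the first bound, let $W_i=\sqrt{(1-s^2)\rho_i+s^2}$, $p_i(s)=\mathbb EW_i$ and $p=\prod_ip_i$. Then $W_i\ge s$ and $\mathbb EW_i^2\le1$. Unless every $\rho_i$ equals $1$ almost surely, in which case the bound is trivial, we have $p<1$ on $[0,1)$.

For $s>0$, take expectations in $(W_i-s)(p_iW_i-1)^2/W_i\ge0$. This gives
$$s\,\mathbb E[1/W_i-W_i]\le(1-p_i^2)(1+sp_i).$$
Differentiating under the expectation, which is allowed because $|\partial_sW_i|\le1+\rho_i$, we obtain
$$p_i'=\frac s{1-s^2}\,\mathbb E[1/W_i-W_i]\le\frac{1-p_i^2}{1-s}.$$
Since $\sinh$ is superadditive on $[0,\infty)$, we have $\sum_i(1/p_i-p_i)\le1/p-p$. Hence $p'\le(1-p^2)/(1-s)$.

Integrating from $p(0)=H$ gives $\operatorname{artanh}p(s)\le\operatorname{artanh}H+\ln\frac1{1-s}$. By subadditivity of $\tanh$,
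$$p(s)\le H+\frac{s(2-s)}{1+(1-s)^2}\le H+\frac{1+\sqrt2}2\,s\le H+1.21\,s.\qquad∎$$
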